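\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\X{\mathcal X}
\def\K{\mathcal K}
\def\HK{\mathcal H_K}
\def\T{\mathcal T}
\def\Nc{\mathcal N}
\def\eps{\varepsilon}
\def\Fm{F_{\max}}
\def\Fq{F_{\mathrm{quad}}}

\title{Shallow Neural Operators on RKHS:\\ Sharp Width Bounds for the Maximum Functional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Zhou, Suh, Cheng and Huo approximate H\"older functionals on the unit ball of a reproducing kernel Hilbert space (RKHS) by networks with two or more hidden layers. We determine what can be achieved with one hidden layer for the infinitely smooth kernels that they consider. Our main result concerns the maximum of the input function over $[0,1]^d$. Two hidden layers approximate it to accuracy $\eps$ with size polynomial in $1/\eps$. For the inverse multiquadric kernel, we prove that the optimal width of a single hidden layer is
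\[
\exp\Big\{\Theta\big((\log(1/\eps))^{(d+3)/2}\big)\Big\}.
\]
We also find the order of the exponent for Gaussian and toroidal kernels. The lower bounds allow arbitrary weights, continuous activations and linear measurements. The upper bounds are attained by tanh and ReLU networks acting on point evaluations. Finally, we determine the corresponding order for the whole H\"older class. It is attained by an explicit quadratic regression map, and by the maximum exactly when $d=1$.
\end{abstract}

\section{Introduction}
This paper asks how wide a network with one hidden layer must be to approximate a given nonlinear functional on an RKHS.

One hidden layer is the oldest architecture for this task. Chen and Chen \cite{CC} proved that it approximates every continuous functional on a compact set of continuous functions from finitely many point evaluations, and Mhaskar and Hahm \cite{MH} gave rates on $L^p$ spaces. For RKHS inputs, Zhou, Suh, Cheng and Huo \cite{ZSCH} obtained explicit bounds with a tanh network that has two hidden layers and with a deeper ReLU network. Their bounds cover all functionals that are H\"older continuous in the supremum norm.

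Can the depth in these results be reduced to one? We show that their bounds for infinitely smooth kernels survive the reduction, and that two of the three can be lowered. For particular functionals, however, the second layer is indispensable. Without it, finding the largest value of a function on an interval is as hard, up to a constant in the exponent, as the hardest H\"older functional.

\subsection{Related Works}
\subsubsection{Lower Bounds for Neural Operators}
The lower bounds in \cite{MH,LS,Lan,LiuShen} use the richness of a class of targets. For example, Lanthaler \cite{Lan} shows that encoding all Lipschitz functionals on a compact set takes a number of bits that is exponential in the metric entropy of the set. Such arguments apply to deep networks as well. They therefore cannot give a large lower bound for a functional that two hidden layers approximate efficiently.

\subsubsection{Depth Separation}
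On $\RR^n$, one and two hidden layers were separated by Eldan and Shamir \cite{ES} and by Daniely \cite{Dan}. Simple radial examples appear in \cite{SS}; see \cite{BGO} for a recent result under Gaussian measure. Our quadratic example is a relative of these functions.

The work closest to our main result is that of Safran, Reichman and Valiant \cite{SRV}; see also \cite{DSV}. Assuming exponentially bounded weights, they show that one hidden layer needs width $\Omega(n^j)$ to approximate $\max(x_1,\dots,x_n)$ to mean-square accuracy $n^{-\Theta(j)}$. We study the maximum over a continuum, in the uniform norm. Its difficulty comes from the motion of the peaks, which has no counterpart for a fixed list of coordinates (Remark~\ref{rem:fixed}).

Several of our tools are borrowed. Replacing ridge functions on a ball by ridge polynomials is a classical device, used for lower bounds by Maiorov \cite{Mai}. The passage from approximate degree to rank follows work in communication complexity \cite{Raz,She,SZ}, most closely the block composition method of Shi and Zhu. The test $bb'+c+c'>0$ in our construction is a continuous version of the point--line example of Hatami, Hosseini and Lovett \cite{HHL}. The small-error estimates for the OR function are due to Buhrman, Cleve, de Wolf and Zalka \cite{BCWZ}.

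\subsection{Problem Formulation}
Let $\X=[0,1]^d$, and let $K$ be a Mercer kernel on $\X$, normalized so that $K(x,x)\le1$. Write $\langle\cdot,\cdot\rangle$ for the inner product of its RKHS $\HK$, and $\K$ for the unit ball. Then $\|f\|_\infty\le\|f\|_{\HK}$. As in \cite{ZSCH}, a functional $F:\K\to\RR$ is $s$-H\"older, $0<s\le1$, if
\[
|F(f)-F(g)|\le C_F\|f-g\|_\infty^s,\qquad f,g\in\K .
\]

\begin{definition}
The width $W(F,\eps)$ is the least $W$ for which there are continuous functions $\sigma_j:\RR\to\RR$ and elements $g_j\in\HK$ with
\[
\sup_{f\in\K}\Big|F(f)-\sum_{j=1}^W\sigma_j(\langle f,g_j\rangle)\Big|\le\eps .
\]
For $\sigma\in\{\tanh,\mathrm{ReLU}\}$, the width $W_\sigma(F,\eps)$ is defined in the same way with $\sigma_j(t)=a_j\sigma(t+b_j)$.
\end{definition}

Clearly $W\le W_\sigma$. We prove lower bounds for $W$ and upper bounds for $W_\sigma$.

Both kinds of bounds apply to networks that read only point values $f(t_1),\dots,f(t_N)$. For lower bounds, this is the reproducing property. For upper bounds, we use the interpolation step of \cite{ZSCH}. Let $P$ be the orthogonal projection onto the span of the sections $K(\cdot,t_i)$, and choose the points so that $C_F\|f-Pf\|_\infty^s\le\eps$ on $\K$. Replacing $f$ by $Pf$ gives a network of the same width in the variables $f(t_i)$, with error at most $2\eps$. For a Lipschitz kernel, a grid with $N=\eps^{-O(1)}$ points suffices.

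Throughout, $\eps>0$ is small and
\[
L:=\log(1/\eps).
\]
The positive constants $c,C$ may change from line to line and do not depend on $\eps$. The symbol $\asymp$ means equality up to such constants.

\subsection{Main Contributions}
Our first contribution is the order of $\log W(\Fm,\eps)$ for
\[
\Fm(f):=\max_{x\in\X}f(x).
\]
For each of our kernels, $\K$ behaves at accuracy $\eps$ like a space of polynomials of some dimension $n$, and we prove that
\[
\log W(\Fm,\eps)\asymp L\,\min\{n,\sqrt{nL}\}.
\]
To our knowledge, neither the upper bound nor any super-polynomial lower bound for this functional on these balls has appeared before.

Our second contribution is that the worst case over H\"older functionals is $\log W\asymp Ln$, and that it is attained by
\[
\Fq(f):=\Big|\int_\X\big(f(x)+f(x)^2\big)\,dx\Big| .
\]
On $\K$, both $\Fm$ and $\Fq$ are bounded by $2$ and Lipschitz with constant at most $3$.

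\subsection{Organization of this work}
Section~\ref{sec:mot} motivates the two functionals. Sections~\ref{sec:I}, \ref{sec:II} and \ref{sec:III} state the results for kernels on the cube, for kernels on the torus and for general kernels. Section~\ref{sec:method} explains the method, and Section~\ref{sec:end} concludes. Appendix~\ref{app:A} proves the supporting lemmas, and Appendix~\ref{app:B} proves the main results.

\section{Motivations}\label{sec:mot}

\noindent\underline{\bf Example 1: Peak Values}

\smallskip
Many responses are the peak of a curve or a field, such as the largest load on a structure or the highest concentration of a pollutant. In kernel-based optimization, $\Fm(f)$ is the optimal value of an objective $f\in\K$. The functional also has a geometric meaning. It equals $\sup_\mu\langle f,\int K(\cdot,x)\,d\mu(x)\rangle$, where $\mu$ ranges over probability measures. It is therefore the support function of the set of kernel mean embeddings.

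\medskip
\noindent\underline{\bf Example 2: Functional Regression}

\smallskip
The regression map $f\mapsto g(\int\beta f)$ of a generalized functional linear model is one of the applications in \cite{ZSCH}. It is a single ridge functional, so $W\le1$ at every accuracy. The functional $\Fq$ arises by adding a quadratic term to the predictor and taking the link $g=|\cdot|$. Theorem~\ref{thm:worst} shows that this change makes the model as hard for one hidden layer as any H\"older functional.

\section{Main Results I: Optimal Width for Specific Kernels}\label{sec:I}
We consider kernels $K(x,y)=\int_{\RR^d}e^{2\pi i\xi\cdot(x-y)}\widehat\phi(\xi)\,d\xi$ of two types.
\begin{itemize}
\item \emph{Spectral decay of order $a\in(0,1]$.} This means that
\begin{equation}\label{eq:decay}
\widehat\phi(\xi)\ge c\,e^{-C|\xi|^a}\ \text{ for all }\xi,\qquad
\widehat\phi(\xi)\le C\,e^{-c|\xi|^a}\ \text{ for }|\xi|\ge1 .
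\end{equation}
\item \emph{The Gaussian kernel} $e^{-|x-y|^2/(2\ell^2)}$, with $\ell>0$.
\end{itemize}
The inverse multiquadric kernel $(1+|x-y|^2/\ell^2)^{-\beta}$, with $\ell,\beta>0$, is of the first type with $a=1$. Indeed, it is a mixture of Gaussians, and its spectral density is a multiple of $\int_0^\infty t^{\beta-1-d/2}e^{-t-\pi^2\ell^2|\xi|^2/t}dt$. This decreases with $|\xi|$ and equals $e^{-(2\pi\ell+o(1))|\xi|}$ at infinity.

\subsection{The Maximum Functional}

\begin{theorem}[Optimal width for the maximum]\label{thm:max}
Let $d\ge1$ and $\sigma\in\{\tanh,\mathrm{ReLU}\}$.
\begin{enumerate}
\item[(i)] \textbf{Spectral decay of order $a$.}
\[
\log W(\Fm,\eps)\asymp\log W_\sigma(\Fm,\eps)\asymp L^{\frac32+\frac d{2a}} .
\]
For the inverse multiquadric kernel, this is $L^{(d+3)/2}$.
\item[(ii)] \textbf{Gaussian kernel.}
\[
\log W(\Fm,\eps)\asymp\log W_\sigma(\Fm,\eps)\asymp
\begin{cases}L^2/\log L,&d=1,\\[2pt] L^{(d+3)/2}/(\log L)^{d/2},&d\ge2.\end{cases}
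\]
\end{enumerate}
\end{theorem}

\subsection{The Whole H\"older Class}

\begin{theorem}[Optimal width in the worst case]\label{thm:worst}
Let $H_\eps=L^{1+d/a}$ for spectral decay of order $a$, and $H_\eps=L^{d+1}/(\log L)^d$ for the Gaussian kernel. For $\sigma\in\{\tanh,\mathrm{ReLU}\}$, every $s$-H\"older functional $F$ satisfies
\[
\log W_\sigma(F,\eps)\le CH_\eps,
\]
where $C$ depends on $F$ only through $s$, $C_F$ and $|F(0)|$. Conversely, $\log W(\Fq,\eps)\ge cH_\eps$.
\end{theorem}

The lower bounds in both theorems exceed every power of $1/\eps$. A second hidden layer removes them.

\begin{proposition}[Two hidden layers]\label{prop:two}
For these kernels, $\Fm$ and $\Fq$ can be approximated on $\K$ to accuracy $\eps$ by tanh or ReLU networks that act on point evaluations and have two hidden layers and $\eps^{-O(1)}$ parameters.
\end{proposition}

\subsection{Comparison with Existing Approximation Results}
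Table~\ref{tab} compares logarithms of parameter counts. A network of width $W$ on $N=\eps^{-O(1)}$ point values has $W\eps^{-O(1)}$ parameters, so our entries are the orders of $\log W$. The last row is the subject of Section~\ref{sec:II}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.45}
\caption{Logarithm of the number of parameters at accuracy $\eps$.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
& Upper bound of \cite{ZSCH} & \multicolumn{2}{c|}{Exact order with one hidden layer}\\ \cline{3-4}
Kernel & H\"older class & H\"older class & Maximum\\ \hline
Inverse multiquadric & $L^{d+1}$ & $L^{d+1}$ & $L^{(d+3)/2}$\\ \hline
Gaussian, $d=1$ & $(L/\log L)^{3}$ & $L^2/\log L$ & $L^2/\log L$\\ \hline
Gaussian, $d\ge2$ & $(L/\log L)^{d+2}$ & $L^{d+1}/(\log L)^d$ & $L^{(d+3)/2}/(\log L)^{d/2}$\\ \hline
Toroidal, exponential decay & $\eps^{-2(d+1)/s}$ & $L^{d+1}$ & $L^{(d+3)/2}$\\ \hline
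\end{tabular}
\end{table}

For the Gaussian kernel, the worst-case order also improves on the bound $L^{d+1}$ that Shi et al.\ \cite{Shi} obtain with deep networks for $L^2$-H\"older functionals. It equals the order of the metric entropy of $\K$ \cite{Kuhn}, as one would expect from \cite{Lan}. Theorem~\ref{thm:worst} adds that one hidden layer reaches this order, and that at this depth an explicit functional forces it for all weights and activations. When $d\ge2$, the order for the maximum is strictly smaller.

\begin{remark}[Fixed peaks do not explain the lower bound]\label{rem:fixed}
The functional $f\mapsto\max_{i\le n}f(t_i)$ satisfies $\log W\le C(L+n\log L)$. To see this, let $\psi(t)=\min\{1,\max\{t,0\}\}$ and $\theta_j=-1+j\eps$ for $0\le j\le2/\eps$. The functional is within $\eps$ of
\[
-1+\eps\sum_j\Big[1-\prod_{i=1}^n\Big(1-\psi\big((f(t_i)-\theta_j)/\eps\big)\Big)\Big].
\]
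On $[-2,2]$, the function $\psi(t/\eps)$ has a cosine series whose $m$th coefficient is $O(\min\{1/m,1/(\eps m^2)\})$. After truncation, the display is thus a trigonometric polynomial with absolute coefficient sum at most $(CL)^n$. Sampling its terms at random, and applying Hoeffding's inequality on a net, gives the bound.

For the Gaussian kernel on an interval, the effective dimension is $n\asymp L/\log L$. The maximum over that many fixed points therefore has polynomial width. The maximum over the interval does not.
\end{remark}

\section{Main Results II: Optimal Width on the Torus}\label{sec:II}
We identify the torus with $\RR^d/\ZZ^d$ and regard
\[
K(x,y)=\sum_{j\in\ZZ^d}\widehat\phi(j)\,e^{2\pi ij\cdot(x-y)},\qquad\widehat\phi(j)=\widehat\phi(-j),
\]
as a kernel on $\X$.

\begin{theorem}[Toroidal kernels]\label{thm:torus}
Suppose that the coefficients satisfy \eqref{eq:decay} on $\ZZ^d$ for some $a\in(0,1]$. Then the conclusions of Theorem~\ref{thm:max}(i), Theorem~\ref{thm:worst} and Proposition~\ref{prop:two} hold with this value of $a$.
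\end{theorem}

The exponentially decaying coefficients of \cite{ZSCH} correspond to $a=1$.

\section{Main Results III: Width Bounds on General RKHSs}\label{sec:III}
The kernel enters our proofs through two inequalities, one of Jackson type and one of Bernstein type. Each refers to an integer $k$ and an accuracy $\eps$.

\begin{assumption}\label{ass:J}
There is a linear map $\Pi$ from $\HK$ to the polynomials of total degree at most $k$ such that $\|f-\Pi f\|_\infty\le\eps$ for all $f\in\K$.
\end{assumption}

\begin{assumption}\label{ass:B}
Let $\delta=\eps^{1/16}$. There are a continuous function $w:\X\to[\delta,1]$ and a continuous surjection $\rho:\X\to[-1,1]^d$ such that
\[
E=\{w\cdot(p\circ\rho):\ p\text{ is a polynomial of degree at most $2k$ in each variable}\}
\]
is contained in $\HK$, and $\|f\|_{\HK}\le\delta^{-1}\|f\|_{L^2(\X)}$ for all $f\in E$.
\end{assumption}

Put $\Psi(n)=\min\{n,\sqrt{nL}\}$.

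\begin{theorem}[General kernels]\label{thm:general}
There are positive constants $\gamma,k_0,\eps_0,c,C$, depending only on $d$, such that the following holds for $\eps\le\eps_0$ and $k_0\le k\le\eps^{-\gamma}$.
\begin{enumerate}
\item[(i)] \textbf{Lower bounds.} Under Assumption~\ref{ass:B},
\[
\log W(\Fm,\eps)\ge cL\,\Psi(k^d),\qquad\log W(\Fq,\eps)\ge cLk^d .
\]
\item[(ii)] \textbf{Upper bounds.} Under Assumption~\ref{ass:J}, for $\sigma\in\{\tanh,\mathrm{ReLU}\}$ and every $s$-H\"older $F$,
\[
\log W_\sigma(\Fm,C\eps)\le CL\,\Psi(k^d),\qquad\log W_\sigma(F,C'\eps^s)\le C'Lk^d ,
\]
where $C'$ depends only on $d$, $s$, $C_F$ and $|F(0)|$.
\end{enumerate}
\end{theorem}

\section{Overview of Method and Proof Strategy}\label{sec:method}
The proof has three parts:
\begin{enumerate}
\item a small network for $F$ makes $(f,f')\mapsto F(f+f')$ close to a function of low rank;
\item functions with many moving peaks rule out such an approximation;
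\item a smoothed count of critical points gives a matching construction.
\end{enumerate}

\subsection{From Shallow Networks to Low Rank}
Every finite-dimensional section of $\K$ through the origin is a Euclidean ball. On such a ball, a network can be smoothed in a way that turns each unit into a ridge polynomial and keeps the total error under control. This is why no bound on the weights is needed.

\begin{lemma}\label{lem:rank}
Let $|F|\le2$, let $F$ be Lipschitz with $C_F\le3$, and let $\eps\le1/2$. Let $E\subset\HK$ have dimension $m\ge1$. Let $u\mapsto f_u$ and $v\mapsto f'_v$ be continuous maps from compact sets $U$ and $V$ into $E$, with $f_u+f'_v\in\K$ for all $u,v$. Then there are $R\le20m\eps^{-2}W(F,\eps)$ and continuous functions with $|\alpha_j|\le1$ and $|\beta_j|\le3$ such that
\[
\Big|F(f_u+f'_v)-\sum_{j=1}^R\alpha_j(u)\beta_j(v)\Big|\le2\eps\qquad\text{on }U\times V .
\]
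\end{lemma}

\subsection{Moving Peaks}
A peak whose position depends additively on $b$ and $b'$ has a height that depends on their product:
\[
\max_{t\in\RR}\big\{-t^2+2(b+b')t+(2c-b^2)+(2c'-b'^2)\big\}=2(bb'+c+c').
\]
Functions of low rank can hardly detect a small change in this height. To make this precise, define for $y\in\RR$ an operator on $L^2([0,1]^r\times\RR)$ by
\[
(A_y\beta)(b,c)=\int_{[0,1]^r}\beta(b',\,y-c-b\cdot b')\,db' .
\]

\begin{lemma}\label{lem:avg}
We have $\|A_y\|\le1$. Moreover:
\begin{enumerate}
\item[(i)] if $r=1$, then $\frac12\|A_\delta-A_{-\delta}\|\le\sqrt{2\pi\delta}$ for every $\delta>0$;
\item[(ii)] if $r=2D$, there are bounded operators $A^{(j)}$ with $\|A_y-\sum_{j<D}y^jA^{(j)}\|\le(2\pi|y|)^D$ for all $y$.
\end{enumerate}
\end{lemma}

We place $n\approx k^d$ such peaks in one function. Its maximum reveals whether any peak has positive height, with an error that is a power of $\eps$. A polynomial needs degree of order $\Psi(n)$ to do this. By Lemma~\ref{lem:avg}(i), each unit of degree multiplies the required rank by a power of $1/\eps$. This accounts for the product $L\,\Psi(n)$.

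\subsection{Counting Critical Points}
For $M\ge1$, let $\T(M)$ be the set of functionals
\[
f\mapsto\sum_{j\le M}a_j\cos(\langle f,g_j\rangle+b_j),\qquad\sum_j|a_j|\le M,\quad\|g_j\|_{\HK}\le M .
\]
The sum of members of $\T(M)$ and $\T(M')$ lies in $\T(M+M')$, and their product lies in $\T(2MM')$.

\begin{lemma}\label{lem:trig}
Let $M\ge2$.
\begin{enumerate}
\item[(i)] Every $G\in\T(M)$ satisfies $W_\sigma(G,\eps)\le CM^3/\eps$.
\item[(ii)] Let $g_1,\dots,g_m\in\K$ with $m\le M$. Let $h:[-1,1]^m\to\RR$ have supremum norm and $s$-H\"older constant at most $M$. Then $h(\langle f,g_1\rangle,\dots,\langle f,g_m\rangle)$ is within $1/M$ on $\K$ of a member of $\T(M^{C_sm})$.
\end{enumerate}
\end{lemma}

The cube $\X$ is the disjoint union of $3^d$ relatively open faces $\Gamma$, including its vertices and its interior. Let $I_\Gamma$ be the set of coordinates that vary on $\Gamma$, and let $\nabla^2_\Gamma$ be the Hessian in those coordinates. Empty products and determinants equal $1$. For a polynomial $p$ and $(v,\theta)\in\RR^d\times\RR$, set
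\begin{equation}\label{eq:count}
\Nc(v,\theta)=\sum_\Gamma\#\{x\in\Gamma:\ \partial_jp(x)=v_j\text{ for all }j\in I_\Gamma,\ \ p(x)>\theta\}.
\end{equation}
For small $v$, this count is positive roughly when $\max p>\theta$. Fix $0<\eta\le1$, let $\chi(t)=\eta^{-1}\max\{1-|t|/\eta,0\}$, and let $\bar\chi(t)=\int_{-\infty}^t\chi$. Define the smoothed count $S=\Nc*\chi^{\otimes(d+1)}$.

\begin{lemma}\label{lem:count}
Let $k\ge2$, and let $p$ have total degree at most $k$. Then $\Nc\le(3k)^d$ almost everywhere,
\begin{equation}\label{eq:bv}
\int_{[-2,2]^{d+1}}|S-\Nc|\le k^{C}\eta
\end{equation}
with $C$ depending only on $d$, and
\begin{equation}\label{eq:kac}
S(v,\theta)=\sum_\Gamma\int_\Gamma\bar\chi(p(x)-\theta)\,|\det\nabla_\Gamma^2p(x)|\prod_{j\in I_\Gamma}\chi(v_j-\partial_jp(x))\,dx .
\end{equation}
\end{lemma}

Formula \eqref{eq:kac} is the counting integral familiar from the Kac--Rice formula. Its integrand involves a bounded number of linear functionals of $p$, so $S$ has a shallow approximation of polynomial width. By \eqref{eq:bv}, $S$ is usually very close to an integer. This allows us to test whether it vanishes with the following polynomial, modeled on the search algorithm of \cite{BCWZ}.

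\begin{lemma}\label{lem:poly}
For an integer $n\ge1$ and $L\ge1$, there is a polynomial $q$ of degree at most $C\Psi(n)$ such that $q(0)=1$, $|q|\le1$ on $[0,n]$, and $|q(j)|\le\eps$ for $j=1,\dots,n$.
\end{lemma}

\section{Remarks, Conclusions and Future Work}\label{sec:end}
For the infinitely smooth kernels of \cite{ZSCH}, one hidden layer matches or improves the known bounds for the H\"older class, and the resulting orders are optimal at that depth. Simple functionals nevertheless gain super-polynomially from a second layer. For the maximum, we have determined the order of the logarithm of this gain in every dimension.

Several questions are not settled here. We have not determined the constants in the exponents. For kernels of finite smoothness, Assumptions~\ref{ass:J} and \ref{ass:B} hold with different powers of $1/\eps$ in place of $k$, so Theorem~\ref{thm:general} does not give matching bounds. Finally, our lower bound for the maximum uses inputs of small amplitude with many nearly equal peaks. It concerns the uniform error studied in \cite{ZSCH}, and it does not address the mean-square error under a prescribed input distribution.

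\appendix
\section*{Appendix}

\section{Proof of Supporting Lemmas}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let $\Phi=\sum_{j\le W}\sigma_j(\langle\cdot,g_j\rangle)$ approximate $F$ within $\eps$, where $W=W(F,\eps)$. Identify $E$ isometrically with $\RR^m$, and replace each $g_j$ by its projection onto $E$. For $x$ in the unit sphere $\mathbb S^m\subset\RR^{m+1}$, let $\bar x\in\K\cap E$ consist of the first $m$ coordinates of $x$. Put $D=\lceil18m/\eps^2\rceil$ and
\[
(JG)(x)=c_D\int_{\mathbb S^m}G(\bar y)\,(1+x\cdot y)^D\,dy,
\]
where $c_D$ makes the kernel a probability density in $y$ for $x\in\mathbb S^m$.

Under this density, $|x-y|^2/4$ has the law $\mathrm{Beta}(m/2,D+m/2)$. Hence the mean of $|x-y|^2$ is $2m/(D+m)\le\eps^2/9$. It follows that $|JF(x)-F(\bar x)|\le\eps$, and so $|J\Phi(x)-F(\bar x)|\le2\eps$.

Applied to the $j$th unit, $J$ gives a polynomial in $x\in\RR^{m+1}$ of degree at most $D$. It is invariant under the orthogonal maps that fix $(g_j,0)$, so it is a polynomial in $\bar x\cdot g_j$ and $|x|^2$. On the sphere it equals $p_j(\bar x\cdot g_j)$ for a polynomial $p_j$ of degree at most $D$. Therefore
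\[
Q(u,v)=\sum_jp_j(\langle f_u,g_j\rangle+\langle f'_v,g_j\rangle)
\]
is within $2\eps$ of $F(f_u+f'_v)$. In particular, $|Q|\le3$.

The functions $Q(\cdot,v)$ span a space of dimension $R\le W(D+1)\le20m\eps^{-2}W$. Fix a basis of this space, and choose $u_1,\dots,u_R\in U$ that maximize the absolute value of its evaluation determinant. By Cramer's rule, the Lagrange basis $\alpha_j$ at these points satisfies $|\alpha_j|\le1$. Finally, $Q(u,v)=\sum_j\alpha_j(u)Q(u_j,v)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Let $\widetilde\beta(b,\lambda)=\int e^{-i\lambda c}\beta(b,c)\,dc$. Then
\[
\widetilde{A_y\beta}(\cdot,\lambda)=e^{-i\lambda y}M_\lambda\widetilde\beta(\cdot,-\lambda),\qquad
(M_\lambda g)(b)=\int_{[0,1]^r}e^{i\lambda b\cdot b'}g(b')\,db' .
\]
The Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\|M_\lambda\|\le\min\{1,(2\pi/|\lambda|)^{r/2}\}\qquad\text{on }L^2([0,1]^r).
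\]
Thus $\|A_y\|\le1$. Part (i) follows from $|\sin\lambda\delta|\le\sqrt{|\lambda|\delta}$. For (ii), define $A^{(j)}$ by replacing $e^{-i\lambda y}$ with $(-i\lambda)^j/j!$. These operators are bounded for $j<D$. The Taylor remainder of $e^{-i\lambda y}$ is at most $|\lambda y|^D$, and $|\lambda|^D\|M_\lambda\|\le(2\pi)^D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trig}]
(i) A $1$-Lipschitz function on $[-M,M]$ can be approximated within $\eps/M$ by $O(M^2/\eps)$ units. For ReLU, use a piecewise linear interpolant. For tanh, use a staircase with steep steps. Apply this to each cosine.

(ii) Extend $h$ by reflection to a function with period $4$ in each variable. Its tensor-product Fej\'er mean of degree $D$ has error at most $M(Cm\log D/D)^s$. This is at most $1/M$ when $D$ is a large enough power of $M$, depending only on $s$. The mean has at most $(2D+1)^m$ terms, each with coefficient at most $M$ in modulus. After the substitution, each frequency is an element of $\HK$ of norm at most $2mD$.
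\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $\mathcal Z$ be the set of $(v,\theta)$ for which some face $\Gamma$ and some $x\in\overline\Gamma$ satisfy
\[
\partial_jp(x)=v_j\quad(j\in I_\Gamma),\qquad
(p(x)-\theta)\,\det\nabla_\Gamma^2p(x)\prod_{j\in I_\Gamma}x_j(1-x_j)=0 .
\]
The set $\mathcal Z$ is closed. It is also null. Indeed, on a face of positive dimension, the critical values of the gradient map are null by Sard's theorem, and the image of the boundary of the face is null. Each remaining $v$ contributes only finitely many values of $\theta$.

Outside $\mathcal Z$, every solution in $\overline\Gamma$ of the gradient equations lies in $\Gamma$, is nondegenerate and has $p(x)\ne\theta$. B\'ezout's theorem bounds the number of solutions on each face by $k^d$. By compactness and the inverse function theorem, $\Nc$ is locally constant outside $\mathcal Z$.

We use the Oleinik--Petrovsky--Thom--Milnor bound \cite[Chapter~7]{BPR}: a subset of $\RR^m$ defined by a fixed number of polynomial equations and inequalities of degree at most $k$ has $O(k)^m$ connected components. The intersection of $\mathcal Z$ with a line is a union of $3^d$ projections of such sets, with $m\le d+1$ and degree $O(k)$. It therefore has at most $k^C$ components. For almost every line parallel to a given axis, the intersection is null, so these components are points. On such a line, $\Nc$ agrees almost everywhere with a step function of total variation at most $k^C$.

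Translating one coordinate at a time now gives
\[
\int_{[-2,2]^{d+1}}|\Nc(\cdot+h)-\Nc|\le k^C\eta,\qquad h\in[-\eta,\eta]^{d+1}.
\]
Averaging over $h$ proves \eqref{eq:bv}. For \eqref{eq:kac}, note that convolution in $\theta$ turns $\mathbf 1\{p(x)>\theta\}$ into $\bar\chi(p(x)-\theta)$. Then apply the area formula to the gradient map on each face.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Let $T_D$ denote the Chebyshev polynomial of degree $D$, and put $m=\min\{n,\lceil2L\rceil\}$. For $1\le j\le m$, set
\[
D_j=\lceil\sqrt{n/j}\,\rceil,\qquad\lambda_j=\frac{1-\cos(\pi/(2D_j))}{j}\le\frac2n,\qquad q_j(t)=T_{D_j}(1-\lambda_jt).
\]
Then $q_j(0)=1$, $q_j(j)=0$, and $|q_j|\le1$ on $[0,n]$.

Next let $D=\lceil\sqrt{2n/m}\,\rceil$, and define a polynomial $q_0$ of degree $D-1$ by
\[
q_0(n\sin^2\varphi)=\Big(\frac{\sin D\varphi}{D\sin\varphi}\Big)^2 .
\]
We have $q_0(0)=1$, $0\le q_0\le1$ on $[0,n]$, and $q_0\le1/2$ on $[m,n]$.

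The product $q=q_0^m\,q_1\cdots q_m$ has degree at most $C\sqrt{nm}\le C\Psi(n)$ and vanishes at $1,\dots,m$. If $m<n$, then $|q|\le2^{-m}\le\eps$ on $[m,n]$.
\end{proof}

\section{Proof of Main Results}\label{app:B}
We use two published lower bounds on polynomial degree.
\begin{enumerate}
\item[(P1)] A real polynomial that approximates the OR of $n$ bits within $\eta$ at every Boolean input, where $2^{-n}\le\eta\le1/3$, has degree at least $c\sqrt{n\log(1/\eta)}$ \cite{BCWZ,dW}. By monotonicity, the degree is at least $c\min\{n,\sqrt{n\log(1/\eta)}\}$ for all $0<\eta\le1/3$.
\item[(P2)] A polynomial of degree at most $D$, where $D\ge1$, differs from $|y|$ by at least $c/D$ somewhere on $[-1,1]$ \cite{Ber}.
\end{enumerate}

\subsection{Lower Bounds in Theorem~\ref{thm:general}}
Let $\delta=\eps^{1/16}$ and $\tau=\delta^5$. The letter $\Lambda$ denotes a quantity $k^{C}$, where $C$ depends only on $d$ and may increase finitely many times. We choose $\gamma$ so small that $\Lambda\le\delta^{-1/8}$ throughout. Note that $\dim E=(2k+1)^d\le\Lambda$.

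\begin{proof}[Proof of the bound for $\Fm$]
\emph{Step 1: The inputs.}
Let $\omega=T_k$. If $\varphi_0$ is a zero of $\cos k\varphi$, then $|\cos k\varphi|\ge|\varphi-\varphi_0|$ for $|\varphi-\varphi_0|\le\pi/(2k)$. This has two consequences on $[-1,1]$. First, $|\omega(t)|$ is at least the distance from $t$ to the zeros of $\omega$. Second, $\omega$ takes each value $y\in[-1,1]$ within distance $|y|$ of each zero.

Let $z_0,\dots,z_n$, with $n=k^d-1$, be the points of $[-1,1]^d$ all of whose coordinates are zeros of $\omega$. Let $l_0,\dots,l_n$ be the corresponding tensor-product Lagrange polynomials. The univariate factor at a zero $t_0$ is $k^{-1}(1+2\sum_{j=1}^{k-1}T_j(t_0)T_j(t))$. Hence the $l_i$ and their gradients are bounded by $\Lambda$.

Put $U=([0,1]\times[-n,n])^n$ and $V=([0,1]\times[-n-2,n+2])^n$. For $u=(b_i,c_i)_{i=1}^n\in U$, define
\[
p_u(x)=-\frac12\sum_{j=1}^d\omega(x_j)^2+\sum_{i=1}^n\big[2\tau b_i\,\omega(x_1)+\tau^2(2c_i-b_i^2)\big]l_i(x).
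\]
Define $p_v$ by the same formula for $v=(b_i',c_i')_{i=1}^n\in V$. Set
\[
p=p_u+p_v,\qquad\widetilde p=p+\tau^2\delta^2l_0,\qquad y_i=b_ib_i'+c_i+c_i'.
\]
For all $u$ and $v$, both $p$ and $\widetilde p$ have degree at most $2k$ in each variable and are bounded by $d+1$ on $[-1,1]^d$. Let
\[
B_1=\sum_{i=1}^n(b_i+b_i')l_i,\qquad B_2=\sum_{i=1}^n(2c_i+2c_i'-b_i^2-b_i'^2)l_i .
\]
Completing the square gives
\begin{equation}\label{eq:square}
p=\tau^2(B_1^2+B_2)-(\omega(x_1)-\tau B_1)^2-\sum_{j\ge2}\omega(x_j)^2 .
\end{equation}
The polynomials $B_1,B_2$ and their gradients are bounded by $\Lambda$. Both polynomials vanish at $z_0$, and $(B_1^2+B_2)(z_i)=2y_i$ for $i\ge1$.

\smallskip
\emph{Step 2: The maximum detects a positive peak.}
Write $m(p)=\max_\X w\cdot(p\circ\rho)$. We claim that there is a number $h\ge\tau^2\delta^3$, independent of $u$ and $v$, such that whenever every $y_i$ equals $\pm\delta$,
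\begin{equation}\label{eq:detect}
\big|m(\widetilde p)-m(p)-h\,\mathbf 1\{y_1=\dots=y_n=-\delta\}\big|\le\Lambda\tau^3 .
\end{equation}

Since $p(z_0)=0$ and $\widetilde p(z_0)>0$, both maxima are nonnegative. By \eqref{eq:square}, a point where $p$ or $\widetilde p$ is nonnegative has $|\omega(x_j)|\le\Lambda\tau$ for all $j$. It therefore lies in one of the sets $O_i=\{x\in[-1,1]^d:|x-z_i|\le\Lambda\tau\}$, whose common radius we now fix.

On $O_i$ with $i\ge1$, we have
\[
p\le2\tau^2y_i+\Lambda\tau^3,\qquad|\widetilde p-p|\le\Lambda\tau^3 .
\]
Some point of $O_i$ also has $p\ge2\tau^2y_i-\Lambda\tau^3$. To find it, move the first coordinate of $z_i$ by at most $2\tau$ so that $\omega(x_1)=\tau B_1(z_i)$, and use \eqref{eq:square}.

On $O_0$, the quantities $B_1$, $B_2$, $\omega(x_1)$ and $l_0-1$ are at most $\Lambda\tau$ in modulus. Thus, up to errors of at most $\Lambda\tau^3$, the polynomials $p$ and $\widetilde p$ there equal $-\sum_j\omega(x_j)^2$ and $\tau^2\delta^2-\sum_j\omega(x_j)^2$, respectively. Define
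\[
h=\max_{t\in\rho^{-1}(O_0)}w(t)\Big(\tau^2\delta^2-\sum_j\omega(\rho_j(t))^2\Big)\ \ge\ \tau^2\delta^3 .
\]

If every $y_i=-\delta$, both polynomials are negative outside $O_0$. Then $0\le m(p)\le\Lambda\tau^3$ and $|m(\widetilde p)-h|\le\Lambda\tau^3$.

If some $y_i=\delta$, both maxima are at least $\delta(2\tau^2\delta-\Lambda\tau^3)$. This exceeds all the weighted values over $O_0$, which are at most $\tau^2\delta^2+\Lambda\tau^3$. Both maxima are then attained over $\bigcup_{i\ge1}O_i$, so they differ by at most $\Lambda\tau^3$. This proves \eqref{eq:detect}.

\smallskip
\emph{Step 3: Low rank.}
Let $\kappa=\delta/(d+1)$. By Assumption~\ref{ass:B}, the functions $\kappa w\cdot(p\circ\rho)$ and $\kappa w\cdot(\widetilde p\circ\rho)$ lie in $\K\cap E$ for all $(u,v)\in U\times V$. Each is the sum of an element of $E$ that depends only on $u$ and one that depends only on $v$. Apply Lemma~\ref{lem:rank} to both, subtract, and divide by $\kappa h\ge\delta^{14}/(d+1)$. We obtain
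\[
G(u,v)=\sum_{j=1}^R\alpha_j(u)\beta_j(v),\qquad R\le\eps^{-3}W(\Fm,\eps),\quad|\alpha_j|\le1,\quad|\beta_j|\le\eps^{-1}.
\]
Whenever every $y_i=\pm\delta$, this function satisfies
\begin{equation}\label{eq:G}
\big|G(u,v)-\mathbf 1\{y_1=\dots=y_n=-\delta\}\big|\le\frac{\Lambda\tau^3}{h}+\frac{4\eps}{\kappa h}\le\Lambda\delta^2\le\frac\delta2 .
\end{equation}

\smallskip
\emph{Step 4: From low rank to low degree.}
For $\zeta\in\{-1,1\}^n$, define a probability measure $\mu_\zeta$ on $U\times V$ as follows. Draw $b_i,b_i'$ uniformly from $[0,1]$ and $c_i$ uniformly from $[-n,n]$, all independently. Put $c_i'=\delta\zeta_i-c_i-b_ib_i'$, so that $y_i=\delta\zeta_i$.

Extend $\alpha_j$ and $\beta_j$ by zero to $([0,1]\times\RR)^n$. With $r=1$ and $A^\pm=(A_\delta\pm A_{-\delta})/2$, we have
\[
\int G\,d\mu_\zeta=(2n)^{-n}\sum_{j=1}^R\Big\langle\alpha_j,\ \bigotimes_{i=1}^n(A^++\zeta_iA^-)\,\beta_j\Big\rangle_{L^2}.
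\]
This is a multilinear polynomial in $\zeta$. Lemma~\ref{lem:avg} gives $\|A^+\|\le1$ and $\|A^-\|\le\sqrt{2\pi\delta}$. Also,
\[
(2n)^{-n}\|\alpha_j\|_{L^2}\|\beta_j\|_{L^2}\le(1+2/n)^{n/2}\eps^{-1}\le e\,\eps^{-1}.
\]
Since $n\sqrt{2\pi\delta}\le\delta^{1/4}\le1/2$, the monomials of degree at least $D$ contribute at most
\[
eR\eps^{-1}\sum_{i\ge D}\binom ni(2\pi\delta)^{i/2}\le2eR\eps^{-1}\delta^{D/4}.
\]

Let $D$ be the least degree of a polynomial that approximates the OR of $n$ bits within $\delta$. By (P1), $D\ge c\Psi(k^d)$. By \eqref{eq:G}, the monomials of degree less than $D$ approximate $1-\mathrm{OR}$ within $\delta/2+2eR\eps^{-1}\delta^{D/4}$. This error must exceed $\delta$, so
\[
\log W(\Fm,\eps)\ge\frac{DL}{64}-CL .
\]
When $k_0$ is large and $\eps_0$ is small, the right side is at least $cL\,\Psi(k^d)$.
\end{proof}

\begin{proof}[Proof of the bound for $\Fq$]
Let $D=k^d-1$ and $r=2D$. The function $e_0=w/\int_\X w$ lies in $E$, has integral $1$, and satisfies $\|e_0\|_{L^2}\le\delta^{-1}$. Since $r\le\dim E-2$, there are $L^2$-orthonormal functions $e_1,\dots,e_r\in E$ that have integral $0$ and are $L^2$-orthogonal to $e_0$.

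For $u=(b,c)\in[0,1]^r\times[0,1]$, put
\[
f_u=\tau\sum_{i=1}^rb_ie_i+\tau^2(2c-|b|^2)e_0 .
\]
Use the same formula for $v=(b',c')\in[0,1]^r\times[-r-2,1]$. The function $f=f_u+f_v$ has $L^2$ norm at most $\Lambda\tau\le\delta$, so $f\in\K$. With $y=b\cdot b'+c+c'$, orthogonality gives
\[
\Big|\int_\X(f+f^2)-2\tau^2y\Big|\le\Lambda\tau^4\delta^{-2}.
\]
Apply Lemma~\ref{lem:rank} and divide by $2\tau^2$. We find that $|y|$ is within $\delta^2$ of a sum $\sum_{j\le R}\alpha_j(u)\beta_j(v)$, where $R\le\eps^{-3}W(\Fq,\eps)$, $|\alpha_j|\le1$ and $|\beta_j|\le\eps^{-1}$.

Fix $y\in[-\delta,\delta]$. Average over uniform $b,b',c$, with $c'=y-c-b\cdot b'$. After extending the factors by zero, we get
\[
\Big|\,|y|-\sum_{j=1}^R\langle\alpha_j,A_y\beta_j\rangle_{L^2}\Big|\le\delta^2 .
\]
By Lemma~\ref{lem:avg}(ii), a polynomial of degree less than $D$ then approximates $|y|$ on $[-\delta,\delta]$ within $\delta^2+\Lambda R\eps^{-1}(2\pi\delta)^D$. By (P2), this error is at least a constant times $\delta/D$, which exceeds $2\delta^2$. Hence $\log W(\Fq,\eps)\ge DL/32-CL$, which proves the bound for large $k_0$.
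\end{proof}

\subsection{Upper Bounds in Theorem~\ref{thm:general}}

\begin{proof}[Proof of the bound for $\Fm$]
For $f\in\K$, let $p=\Pi f$. Then $\|p\|_\infty\le2$ and $|\max_\X p-\Fm(f)|\le\eps$. Let $\Nc$ and $S$ be the count \eqref{eq:count} and its smoothing for this $p$. Let $q$ be the polynomial of Lemma~\ref{lem:poly} with $n=(3k)^d$. Markov's inequality gives $|q'|\le k^C$ on $[0,n]$.

\smallskip
\emph{Step 1: A formula for the maximum.}
Let $v\in[0,\eps]^d$. If $\theta\ge\max p$, then $\Nc(v,\theta)=0$. A maximizer of $p(x)-v\cdot x$ over $\X$ solves the gradient equations on its own face and satisfies $p(x)\ge\max p-d\eps$. Hence $\Nc(v,\theta)\ge1$ if $\theta<\max p-d\eps$.

It follows that, almost everywhere, $1-q(\Nc)$ vanishes in the first range, is within $\eps$ of $1$ in the second, and lies in $[0,2]$ in between. With $\Omega=[0,\eps]^d\times[-2,2]$, we obtain
\begin{equation}\label{eq:formula}
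\Big|\Fm(f)+2-\eps^{-d}\int_\Omega\big(1-q(\Nc(v,\theta))\big)\,dv\,d\theta\Big|\le C\eps .
\end{equation}

We have $0\le S\le n$. By \eqref{eq:bv}, replacing $\Nc$ with $S$ in \eqref{eq:formula} costs at most $\eps^{-d}k^C\eta$. Choose $\eta$ to be a fixed power of $\eps$ for which this is at most $\eps$.

The function $q(S)$ is $\eps^{-C}$-Lipschitz in $(v,\theta)$, uniformly in $f$. At a further cost of $\eps$, we can therefore replace the integral by a Riemann sum over $\eps^{-C}$ nodes $(v,\theta)$ that do not depend on $f$.

\smallskip
\emph{Step 2: Approximating the smoothed count.}
Fix one node and regard $S(v,\theta)$ as a functional of $f$. By Markov's inequality, each derivative of $p$ of order at most three, evaluated at a point of $\X$, is a linear functional of $f$ of norm at most $k^C$. Hence the integrand in \eqref{eq:kac} is $\eps^{-C}$-Lipschitz in $x$. For fixed $x$, it is a function of at most $(d+1)^2$ linear functionals of $f$. After these are normalized, its supremum norm and Lipschitz constant are at most $\eps^{-C}$.

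Replace the integrals in \eqref{eq:kac} by Riemann sums, and apply Lemma~\ref{lem:trig}(ii) to each term. For any fixed $C_1$, this gives $\widetilde S\in\T(\eps^{-C_2})$ with $|\widetilde S-S|\le\eps^{C_1}$ on $\K$, where $C_2$ depends only on $C_1$ and $d$. An affine adjustment of size $O(\eps^{C_1})$ ensures that $0\le\widetilde S\le n$ on $\K$. If $C_1$ is large enough, then $|q(\widetilde S)-q(S)|\le\eps$.

\smallskip
\emph{Step 3: Counting units.}
The polynomial $q$ is bounded by $1$ on $[0,n]$. As a polynomial in $t/n$, it therefore has coefficients at most $C^{\deg q}$ in modulus. The sum and product rules for $\T$ give $q(\widetilde S)\in\T(\eps^{-C\Psi(k^d)})$. The Riemann sum of Step 1 lies in a class of the same form. Lemma~\ref{lem:trig}(i) completes the proof.
\end{proof}

\begin{proof}[Proof of the bound for H\"older functionals]
The map $\Pi$ is bounded and has rank $m\le(k+1)^d$. Let $P$ be the orthogonal projection onto $(\ker\Pi)^\perp$. For $f\in\K$, the function $f-Pf$ lies in $\K\cap\ker\Pi$, so $\|f-Pf\|_\infty\le\eps$. Thus $|F(f)-F(Pf)|\le C_F\eps^s$.

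In orthonormal coordinates, $F(Pf)$ is an $s$-H\"older function on the unit ball of $\RR^m$. Extend it to $[-1,1]^m$ by composing with the nearest-point projection onto the ball. Lemma~\ref{lem:trig}(ii), with $M=C'\eps^{-C}$, approximates it within $\eps$ by a member of $\T(M^{C_sm})$. Now apply Lemma~\ref{lem:trig}(i).
\end{proof}

\subsection{Specific Kernels}

\begin{proof}[Proof of Theorems~\ref{thm:max} and \ref{thm:worst}, on the cube and on the torus]
Let $k_\eps=L^{1/a}$ under \eqref{eq:decay}, and $k_\eps=L/\log L$ for the Gaussian kernel. The stated orders are $L\,\Psi(k_\eps^d)$ and $Lk_\eps^d$. They change only by constant factors when $\eps$ is replaced by a constant multiple of a fixed power of $\eps$. By Theorem~\ref{thm:general}, it suffices to verify each of the two assumptions with some $k\asymp k_\eps$.

\smallskip
\emph{Assumption~\ref{ass:J}.}
Let $\nu$ be the spectral measure of $K$, on $\RR^d$ or on $\ZZ^d$. Its mass is at most $1$. Every $f\in\K$ has the form
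\[
f(x)=\int g(\xi)e^{2\pi i\xi\cdot x}\,d\nu(\xi),\qquad\|g\|_{L^2(\nu)}\le1,
\]
where $g$ depends linearly on $f$. Take $R=CL^{1/a}$ under \eqref{eq:decay}, and $R=C\sqrt L$ for the Gaussian kernel. The frequencies $|\xi|>R$ then contribute at most $\nu(|\xi|>R)^{1/2}\le\eps/2$.

On $|\xi|\le R$, replace the exponential by its Taylor polynomial of degree $k$, and take the real part of the integral. The error is at most $(2\pi\sqrt d\,R)^{k+1}/(k+1)!$. In both cases this is at most $\eps/2$ for $k=\lceil Ck_\eps\rceil$.

\smallskip
\emph{Assumption~\ref{ass:B} under \eqref{eq:decay}.}
Take $\rho(x)=(\cos2\pi x_j)_{j=1}^d$. Then $p\circ\rho$ is a trigonometric polynomial with frequencies in $[-2k,2k]^d$.

On the torus, take $w=1$. Parseval's identity gives $\|f\|_{\HK}\le Ce^{Ck^a}\|f\|_{L^2(\X)}$ for $f\in E$.

On the cube, take $w(x)=\prod_j(\sin x_j)/x_j$, which lies in $[(\sin1)^d,1]$ on $\X$. As a function on $\RR^d$, $f=w\cdot(p\circ\rho)$ has spectrum in $[-2k-1,2k+1]^d$. Since $p\circ\rho$ is periodic and $\sum_{j\in\ZZ^d}w(x+j)^2$ is bounded, we have $\|f\|_{L^2(\RR^d)}\le C\|f\|_{L^2(\X)}$. Therefore
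\[
\|f\|_{\HK}^2\le\int|\widehat f|^2/\widehat\phi\le Ce^{Ck^a}\|f\|_{L^2(\X)}^2 .
\]
In both settings, the assumption holds with $k=\lfloor cL^{1/a}\rfloor$.

\smallskip
\emph{Assumption~\ref{ass:B} for the Gaussian kernel.}
Take $\rho(x)=(2x_j-1)_{j=1}^d$ and $w(x)=e^{-|x|^2/(2\ell^2)}$. The expansion
\[
K(x,y)=\sum_\alpha\frac{x^\alpha w(x)\,y^\alpha w(y)}{\ell^{2|\alpha|}\alpha!}
\]
shows that $\|x^\alpha w\|_{\HK}\le\ell^{|\alpha|}\sqrt{\alpha!}$. Expanding in Legendre polynomials shows that the monomial coefficients of $p\circ\rho$ are at most $e^{Ck}\|p\circ\rho\|_{L^2(\X)}$. Since $w$ is bounded below on $\X$, we get $\|f\|_{\HK}\le e^{Ck\log k}\|f\|_{L^2(\X)}$ on $E$. The assumption holds with $k=\lfloor cL/\log L\rfloor$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}, on the cube and on the torus]
The measure $\nu$ has a finite second moment, so the functions in $\K$ are uniformly Lipschitz. Let $t_1,\dots,t_N$ be the cell centers of a uniform grid of mesh at most $\eps$, with $N=O(\eps^{-d})$. With $\psi$ and $\theta_j$ as in Remark~\ref{rem:fixed}, the functionals $\Fm$ and $\Fq$ are within $C\eps$ of
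\[
-1+\eps\sum_j\psi\Big(\sum_{i=1}^N\psi\big((f(t_i)-\theta_j)/\eps\big)\Big)
\qquad\text{and}\qquad
\Big|\frac1N\sum_{i=1}^N\big(f(t_i)+f(t_i)^2\big)\Big|,
\]
respectively. Each expression consists of two layers of univariate functions. The number of these functions, their Lipschitz constants and the lengths of their domains are all $\eps^{-O(1)}$. Approximate each of them to accuracy $\eps^C$ as in the proof of Lemma~\ref{lem:trig}(i), and rescale $\eps$. This proves the proposition and completes the proof of Theorem~\ref{thm:torus}.
\end{proof}

\end{document}
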